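# A Sharp Gevrey Threshold for Unbounded Second-Order State-Dependent Sweeping Processes in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines how smooth the boundary of a moving convex set must be for a second-order sweeping process to be well posed, when the set is only Lipschitz in the time and the state, on bounded sets. The set may be unbounded and is given by finitely many constraints with uniformly independent normals. The perturbation is single-valued and Lipschitz on bounded sets. The constraints belong, in the velocity variable only and uniformly on bounded sets, to a Denjoy–Carleman class $(M_k)$ with $M_k/k!$ logarithmically convex. If $\sum_k (M_{k-1}/M_k)^{1/2}$ diverges, then a unique local solution exists in every Hilbert space, without any compactness. If the series converges, then uniqueness can fail in the plane and local existence can fail in $\ell^2$, with one constraint and no perturbation. Thus the Gevrey class of order $s\ge1$ guarantees well-posedness exactly when $s\le 2$.

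**Keywords** Moreau's sweeping process · State-dependent constraints · Gevrey classes · Denjoy–Carleman classes

**Mathematics Subject Classification** 34A60 · 34G25 · 49J53 · 26E10

## 1 Introduction

The sweeping process of J. J. Moreau [1] describes a point which moves only when it is pushed by the boundary of a moving convex set. In the second-order version, due to Castaing [2], the swept point is the velocity $\dot u(t)$, and the set $C(t,u(t))$ depends on the position. The general existence theorems for this problem rely on compactness or on anti-monotonicity of the moving set (see, e.g., [2–7]). In [5], Adly and Le treated unbounded sets whose truncations by a ball vary in a Lipschitz way. They also stated a uniqueness theorem [5, Theorem 3.3], whose only additional hypothesis concerns the perturbation. Its proof uses the monotonicity of the normal cone, and it is valid when the set does not depend on the state. In general, however, two solutions are swept by two different sets, and we shall see that the statement fails. This raises a question. *If the dependence on the time and the state is left merely Lipschitz, can the smoothness of the individual sets restore uniqueness and replace compactness? If so, how much smoothness is needed?*

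The closest results known to us concern first-order processes, and they strengthen the dependence on the state. Brokate, Krejčí and Schnabel [8] proved existence and uniqueness without compactness, under a smallness condition, when the gradient of the squared Minkowski functional is Lipschitz in all variables. They also showed that uniqueness may be lost if this Lipschitz condition is slightly weakened. Krejčí, Monteiro and Recupero [9] extended the positive result to prox-regular sublevel sets, again with both partial gradients of the defining function Lipschitz. Le [10] obtained uniqueness from a hypo-monotonicity assumption which links the operators at different states. For the different problem of constraints on the position, Ballard [11] proved uniqueness for data that are analytic in all variables, while $\mathcal C^\infty$ data do not suffice.

In this paper, the question is answered in the scale of regular Denjoy–Carleman classes. In the Gevrey scale the threshold is the order two, which lies strictly between analyticity and $\mathcal C^\infty$ smoothness. The same threshold governs uniqueness in the plane and existence in infinite dimension. The positive result (Theorem 3.1) covers finite intersections of smooth convex sets with uniformly independent normals, under a perturbation that is Lipschitz on bounded sets. No differentiability in the time or the state is required, and the normals need not be Lipschitz in these variables. The negative result (Theorem 3.2) uses one constraint and no perturbation. The number two has a simple explanation. Two Gevrey sets of order $s$ at distance $\varepsilon$ may have normals which differ by $\varepsilon|\log\varepsilon|^s$, and a solution of $\ddot x=x|\log x|^s$ can leave the rest state exactly when $s>2$.

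Several classical ideas enter the proofs. The estimate on normals is a geometric form of the interpolation inequalities of Kolmogorov–Gorny type [12]. The Lyapunov function in Lemma 3.3 is adapted from the theory of the play operator and the Skorokhod problem on a fixed polyhedron (see [13], and also [14]). The point here is that the motion of the normals, although not Lipschitz, produces an error controlled by the distance between the *positions*. This leads to an Osgood argument of second order. The example of nonexistence switches on infinitely many coordinates one after another, in the spirit of the counterexamples to Peano's theorem of Yorke [15] and Godunov [16]. For ordinary differential equations in Banach spaces, the sharpness of Osgood's condition for existence was studied by Shkarin [17].

Section 2 fixes the notation and collects three elementary lemmas. Section 3 contains the well-posedness theorem, error estimates and the counterexamples. Conclusions are drawn in Sect. 4.

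## 2 Notation and Preliminaries

Throughout, $H$ is a real Hilbert space with scalar product $\langle\cdot,\cdot\rangle$, norm $\|\cdot\|$ and closed unit ball $\mathbb B$. For a nonempty, closed and convex set $D$, we write $\partial D$, $d(v,D)$, $\operatorname{proj}(D;v)$ and $N_D(v)$ for the boundary, the distance, the projection and the normal cone. The excess is $e(D;D'):=\sup_{v\in D}d(v,D')$, with $e(\emptyset;D'):=0$, and $d_H$ is the Hausdorff distance.

Fix $T>0$. For $p=(t,x)$ and $p'=(t',x')$ in $[0,T]\times H$, put $|p-p'|:=|t-t'|+\|x-x'\|$, and let $\Pi_R:=[0,T]\times R\mathbb B$. A set-valued mapping $D$ is called *Lipschitz on bounded sets* if, for each $R>0$, there is $L_R$ such that
$$e\big(D(p)\cap R\mathbb B;D(p')\big)\le L_R|p-p'|\qquad\text{for all }p,p'\in\Pi_R.\tag{1}$$

A *weight* is a sequence $(\mu_k)_{k\ge1}$ such that $\mu_1=1$ and $\mu_k/k$ is nondecreasing. We put $M_0:=1$ and $M_k:=\mu_1\cdots\mu_k$. Then
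$$M_j/j!\le(\mu_k/k)^{j-1}\qquad(1\le j\le k).\tag{2}$$
The Gevrey class of order $s\ge1$ corresponds to $\mu_k=k^s$, and $s=1$ is the analytic class. The decisive condition will be
$$\sum_{k\ge1}\mu_k^{-1/2}=+\infty.\tag{D}$$

**Lemma 2.1** *Let $\omega(r):=\inf_{k\ge2}\mu_k(r+4^{-k})$ for $r\ge0$. Then $\omega$ is nondecreasing, and $\omega(4^{-k})\le2\mu_k4^{-k}$ for $k\ge 2$. The quotient $\omega(r)/r$ is nonincreasing, is at least $1$, and tends to $+\infty$ as $r\downarrow0$. If* (D) *holds, then $\omega(r)\to0$ as $r\downarrow0$.*

*Proof* The monotonicity properties and the bounds follow from the definition. Since $\mu_j\ge j$, we have $\omega(r)/r\ge\min\{k,4^{-k}/r\}$ for every $k$, which gives the first limit. Under (D), $\mu_k\le k^4$ for infinitely many $k$, which gives the second. □

We use the two classical inequalities of Bernstein (see [18, Chap. 4] and [19, Chap. 11]).

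**Lemma 2.2** (i) *A real polynomial $f$ of degree at most $k$ satisfies $|f'(0)|\le (k/r)\max_{[-r,r]}|f|$ for all $r>0$.*

(ii) *An entire function $f$ of exponential type at most $\sigma$, bounded on $\mathbb R$, satisfies $\sup_{\mathbb R}|f^{(k)}|\le\sigma^k\sup_{\mathbb R}|f|$.*

The last lemma provides the frequencies used in the counterexamples.

**Lemma 2.3** *Let $\lambda_j:=\inf_{k\ge1}(2^jM_k)^{1/k}$ for $j\ge1$. Then $1\le\lambda_j\le\lambda_{j+1}$, $\lambda_j\to+\infty$, and $\lambda_j^k\le2^jM_k$ for all $j,k\ge1$. If* (D) *fails, then $\sum_j\lambda_j^{-1/2}<+\infty$.*

*Proof* The inequalities are immediate. If $\lambda_j<r$, then $2^j<r^k/M_k$ for some $k$, so $j\log2<\sum_i\log^+(r/\mu_i)$. Hence the number $N(r)$ of such indices $j$ is at most $(\log 2)^{-1}\sum_i\log^+(r/\mu_i)$, which is finite. Moreover,
$$\sum_j\lambda_j^{-1/2}=\frac12\int_0^\infty\frac{N(r)}{r^{3/2}}\,dr\le\frac1{2\log2}\sum_i\int_{\mu_i}^\infty\frac{\log(r/\mu_i)}{r^{3/2}}\,dr=\frac2{\log2}\sum_i\mu_i^{-1/2}.\qquad□$$

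## 3 Main Results

We study the problem
$$(\mathcal S)\quad\begin{cases}\ddot u(t)\in-N_{C(t,u(t))}(\dot u(t))-F(t,u(t),\dot u(t))\quad\text{a.e. }t,\\ u(0)=u_0,\quad\dot u(0)=v_0\in C(0,u_0).\end{cases}$$
As in [5], a solution on $[0,\tau]$ is a function $u\in W^{2,\infty}([0,\tau];H)$ satisfying $(\mathcal S)$. A weight $(\mu_k)$ is fixed, and the hypotheses are as follows.

**Assumption 1** One has $C(p)=C_1(p)\cap\dots\cap C_m(p)$ for all $p\in[0,T]\times H$, where:

(i) The mappings $C,C_1,\dots,C_m$ have nonempty, closed and convex values and are Lipschitz on bounded sets.

(ii) $C_i(p)=\{v:g_{i,p}(v)\le0\}$ with $g_{i,p}\in\mathcal C^\infty(H;\mathbb R)$. For each $R>0$ there is $A_R\ge1$ such that, for all $i$, $p\in\Pi_R$ and $v\in R\mathbb B$,
$$\|D^kg_{i,p}(v)\|\le A_R^kM_k\quad(k\ge1),\qquad\|\nabla g_{i,p}(v)\|\ge1/A_R\quad\text{if }g_{i,p}(v)=0.\tag{3}$$
Thus $\partial C_i(p)=\{g_{i,p}=0\}$. The outer unit normal at $w\in\partial C_i(p)$ is denoted by $n_i(p,w)$.

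(iii) For each $R>0$ there is $\theta_R\in\,]0,1]$ with the following property. If $p\in\Pi_R$, $v\in C(p)\cap R\mathbb B$, $J\subset\{1,\dots,m\}$, and $w_i\in\partial C_i(p)\cap(v+\theta_R\mathbb B)$ for $i\in J$, then
$$\Big\|\sum_{i\in J}a_i\,n_i(p,w_i)\Big\|\ge\theta_R\sum_{i\in J}|a_i|\qquad\text{for all }a_i\in\mathbb R.$$

**Assumption 2** The mapping $F:[0,T]\times H\times H\to H$ is Lipschitz on bounded sets.

*Remark 1* No regularity of $p\mapsto g_{i,p}$ is assumed, so (ii) concerns only the shape of each set. Condition (iii) is a uniform linear independence condition, and it is automatic for $m=1$. By the Lagrange multiplier rule, each $\xi\in N_{C(p)}(v)$, with $p\in\Pi_R$ and $v\in R\mathbb B$, can be written as
$$\xi=\sum_{i\,:\,v\in\partial C_i(p)}a_i\,n_i(p,v),\qquad a_i\ge0,\quad\sum_i a_i\le\|\xi\|/\theta_R.\tag{4}$$
For example, Assumption 1 holds with $\mu_k=k$ for polyhedra with Lipschitz coefficients and uniformly independent normals, in particular for rotating half-spaces. It also holds for ellipsoids $\{v:\langle Q(p)v,v\rangle\le1\}$ with $Q$ Lipschitz, symmetric and uniformly positive definite. In infinite dimension, none of these sets has compact intersections with all closed balls.

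We use the scheme of [5]. Given $\tau\in\,]0,T]$ and $n\ge1$, let $h:=\tau/n$ and $t_j:=jh$.

**Algorithm**

`Initialization.` Set $u^n_0:=u_0$ and $v_0^n:=v_0$.

`Iteration.` For $0\le j<n$, set $f_j^n:=F(t_j,u_j^n,v_j^n)$ and
$$u_{j+1}^n:=u_j^n+hv_j^n,\qquad v_{j+1}^n:=\operatorname{proj}\big(C(t_{j+1},u_{j+1}^n);v_j^n-hf_j^n\big).$$

Let $u^n(\cdot)$ be the function with $u^n(0)=u_0$ whose derivative is the piecewise affine interpolant of the $v_j^n$.

**Theorem 3.1** *(Existence and uniqueness) Let $H$ be any real Hilbert space, and let Assumptions 1, 2 hold with a weight satisfying* (D).

1. *For each initial condition and each $\tau\in\,]0,T]$, problem $(\mathcal S)$ has at most one solution on $[0,\tau]$.*
2. *For each $R_0>0$ there is $\tau\in\,]0,T]$ such that $(\mathcal S)$ has a solution $u$ on $[0,\tau]$ whenever $v_0\in C(0,u_0)$ and $\|u_0\|+\|v_0\|\le R_0$. In the norm of $\mathcal C^1([0,\tau];H)$, the sequence $u^n$ converges to $u$, and $u$ is a uniformly continuous function of these initial data.*
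3. *One can take $\tau=T$ if $\|F(t,x,v)\|\le L_F(1+\|x\|+\|v\|)$ for some $L_F$, and either $C$ is globally Lipschitz for $d_H$ or $0\in C(p)$ for all $p$.*

The proof rests on five lemmas, in which Assumptions 1, 2 are in force. The letter $K\ge1$ denotes a constant which may change from line to line. It depends only on the data, the weight and the radius $R$ under consideration. In particular, it never depends on $k$ or $\varepsilon$.

**Lemma 3.1** *Let $p,p'\in\Pi_R$, $w\in\partial C_i(p)\cap R\mathbb B$, and suppose that $\eta:=L_{R+1}|p-p'|<1$. Then $\partial C_i(p')$ meets $w+\eta\mathbb B$.*

*Proof* If $w\notin C_i(p')$, take the projection of $w$ onto $C_i(p')$. Suppose that $w\in C_i(p')$. For $\eta<r\le1$, the point $w+rn_i(p,w)$ is at distance $r$ from $C_i(p)$, so by (1) it is not in $C_i(p')$. Hence this ray leaves $C_i(p')$ at some $r\le\eta$. □

**Lemma 3.2** *For $p,p'\in\Pi_R$, $w\in\partial C_i(p)\cap R\mathbb B$ and $w'\in\partial C_i(p')\cap R\mathbb B$, one has*
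$$\|n_i(p,w)-n_i(p',w')\|\le K\big(\|w-w'\|+\omega(|p-p'|)\big).\tag{5}$$

*Proof* Write $n,n'$ for the two normals, and put $g:=g_{i,p}$, $\tilde g:=g_{i,p'}$, $\varepsilon:=|p-p'|$ and $A:=A_{R+2}$. Since $\omega(\varepsilon)\ge\varepsilon$, we may assume that $\varepsilon+\|w-w'\|$ is smaller than a suitable constant depending on $R$. Fix $k\ge2$ and a unit vector $n^\perp$ orthogonal to $n$. Put
$$q:=\frac{\mu_k}k,\qquad r:=\frac1{12A^3q},\qquad G(a,b):=g(w+an^\perp+bn),$$
and define $\tilde G$ in the same way from $\tilde g$. Let $P,\tilde P$ be the Taylor polynomials of $G,\tilde G$ of degree $k-1$ at the origin.

By (2) and (3), for complex $a,b$ with $|a|,|b|\le r$, their homogeneous parts of degree $j\ge1$ are bounded by
$$A^jq^{j-1}(2r)^j=(6A^2)^{-j}/q.\tag{6}$$
In the same way, on the real square $[-r,r]^2$,
$$|G-P|,\ |\tilde G-\tilde P|\le\rho:=\frac{(6A^2)^{-k}}q\le\min\Big\{4^{-k},\frac r{3A}\Big\},\qquad\partial_bG\ge\frac1A-4A^2qr=\frac2{3A}.\tag{7}$$

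The affine part of $P$ is $\gamma b$, where $\gamma=\|\nabla g(w)\|\ge1/A$. Summing (6) over $j\ge2$ gives $|P(a,b)-\gamma b|\le r/(2A)$. By Rouché's theorem, for $|a|<r$ the polynomial $P(a,\cdot)$ has exactly one zero $\beta(a)$ in the disc $|b|<r$, and it is simple. The function $\beta$ is holomorphic and is real for real $a$. It satisfies $|\beta|\le r/2$ and $\beta(0)=\beta'(0)=0$. Set $f(a):=\tilde P(a,\beta(a))$. Then
$$f'(0)=\langle\nabla\tilde g(w),n^\perp\rangle,\qquad|f(a)-f(0)|\le1\quad(|a|<r),\tag{8}$$
where the bound follows from (6).

Now let $a$ be real. By (7), $G(a,\cdot)$ has a zero $b^*$ with $|b^*-\beta(a)|\le3A\rho/2\le r/2$. The point $w+an^\perp+b^*n$ lies on $\partial C_i(p)$, so it is within $K\varepsilon$ of $\partial C_i(p')$ by Lemma 3.1. Therefore $|\tilde G(a,b^*)|\le K\varepsilon$, and (7) yields
$$|f(a)|\le K(\varepsilon+4^{-k})\qquad(-r<a<r).$$
By (8) and Cauchy's estimates, $f$ differs from its Taylor polynomial of degree $k$ by at most $4^{-k}$ on $[-r/4,r/4]$. Apply Lemma 2.2(i) to this polynomial. Since $k/r=12A^3\mu_k$, we obtain
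$$|\langle\nabla\tilde g(w),n^\perp\rangle|\le K\mu_k(\varepsilon+4^{-k}).$$
Take the infimum over $k$ and the supremum over $n^\perp$, and use (3) to pass from $w$ to $w'$. This bounds $\|n'-\langle n,n'\rangle n\|$ by the right-hand side of (5).

It remains to exclude that $n'$ is close to $-n$. For $r_0:=1/(A^3M_2)$, Taylor's formula gives $w-r_0n\in C_i(p)$. By (1) and the convexity of $C_i(p')$, we get $\langle n',w-r_0n-w'\rangle\le K\varepsilon$. Hence $\langle n,n'\rangle\ge-1/2$ when $\varepsilon+\|w-w'\|$ is small, and then $\|n-n'\|\le2\|n'-\langle n,n'\rangle n\|$. □

To treat solutions and discrete approximations together, we call $u\in W^{2,\infty}([0,\tau];H)$ a *$\delta$-solution with bound $R$* if $\|u\|,\|\dot u\|,\|\ddot u\|\le R$ a.e. and, for a.e. $t$, there are $p\in[0,T]\times H$, $w\in C(p)$ and $\xi\in N_{C(p)}(w)$ such that
$$|p-(t,u(t))|+\|w-\dot u(t)\|+\|\ddot u(t)+F(t,u(t),\dot u(t))+\xi\|\le\delta.\tag{9}$$
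No measurability of $p,w,\xi$ is required. The next lemma is the main estimate.

**Lemma 3.3** *Assume* (D). *For each $R>0$ there are $K\ge1$ and $\sigma\in\,]0,1[$ with the following property. Let $0<\varepsilon\le\sigma$, let $u_1,u_2$ be $\varepsilon$-solutions with bound $R$, and put $z:=\dot u_1-\dot u_2$. If $\|u_1-u_2\|\le\varepsilon$ and $\|z\|\le\omega(\varepsilon)$ on an interval $[a,b]$ of length at most $\sigma$, then*
$$\|z(b)\|\le\|z(a)\|+K\varepsilon+K\omega(\varepsilon)(b-a).\tag{10}$$

*Proof* Assume $a<b$, and put $\ell:=\omega(\varepsilon)/\varepsilon\ge1$ and $\theta:=\theta_{R+1}$. For $t$ in a subset $\Omega$ of full measure of $[a,b]$ and for $l=1,2$, choose $p_l(t),w_l(t),\xi_l(t)$ as in (9) for $u_l$. Then
$$|p_l(t)-p_{l'}(t')|\le K(|t-t'|+\varepsilon),\qquad\|w_l(t)-w_{l'}(t')\|\le K(|t-t'|+\omega(\varepsilon)).\tag{11}$$

*Step 1. Regularization of the normals.* Call $(t,n)$ an *$i$-contact of $u_l$* if $t\in\Omega$, $w_l(t)\in\partial C_i(p_l(t))$ and $n=n_i(p_l(t),w_l(t))$. An *$i$-contact* is an $i$-contact of $u_1$ or of $u_2$. Let $\mathcal I$ be the set of indices $i$ for which an $i$-contact exists. By (5), (11) and Lemma 2.1, any two $i$-contacts $(t,n)$ and $(t',n')$ satisfy
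$$\|n-n'\|\le K\ell\,(|t-t'|+\varepsilon).$$
For $i\in\mathcal I$, choose a maximal family of $i$-contacts whose times are pairwise at least $\varepsilon$ apart. Interpolate their normals affinely, and extend by constants to $[a,b]$. The resulting function $\nu_i$ satisfies $\|\nu_i\|\le1$ and
$$\|\dot\nu_i\|\le K\ell,\qquad\|\nu_i(t)-n\|\le K\omega(\varepsilon)\quad\text{for every $i$-contact }(t,n).\tag{12}$$

Fix $t_*\in\Omega$. If $\sigma$ is small, then (11) and Lemma 3.1 give, for each $i\in\mathcal I$, a point of $\partial C_i(p_1(t_*))$ within $K\omega(\sigma)$ of $w_1(t_*)$. By (5), the normal at this point is within $K\omega(\sigma)$ of the normal of every $i$-contact, and hence of every $\nu_i(t)$. By Lemma 2.1, we can choose $\sigma$ so that $K\omega(\sigma)\le\theta/2$. Assumption 1(iii) then gives
$$\Big\|\sum_{i\in\mathcal I}a_i\nu_i(t)\Big\|\ge\frac\theta2\sum_{i\in\mathcal I}|a_i|\qquad(t\in[a,b],\ a_i\in\mathbb R).$$
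For $J\subset\mathcal I$, let $P_J(t)$ be the orthogonal projector onto the span of $\{\nu_i(t):i\in J\}$, and let $Q_J:=I-P_J$. Expressing $P_J$ through the inverse Gram matrix, we obtain
$$\|\dot P_J\|\le K\ell,\qquad\|Q_J\nu_i\|\ge\theta/2\quad(i\in\mathcal I\setminus J).\tag{13}$$

*Step 2. A Lyapunov function.* Let $(t,n)$ be an $i$-contact of $u_1$. By (1) and (11), the point $w_2(t)$ is within $K\varepsilon$ of the convex set $C_i(p_1(t))$. Hence, for a constant $K_0$ which we now fix,
$$\langle z(t),n\rangle\ge-K_0\varepsilon.\tag{14}$$
The same holds for the contacts of $u_2$, with $-z$ in place of $z$. Define $c_j\geq 0$ by $c_0:=0$ and $c_{j+1}^2:=c_j^2+16\theta^{-2}(K_0+c_j)^2$, and set
$$V_J:=\|Q_Jz\|^2+c_{|J|}^2\varepsilon^2,\qquad V:=\max_{J\subset\mathcal I}V_J.$$
These functions are Lipschitz, and
$$\|z\|\le\sqrt V\le\|z\|+c_m\varepsilon.\tag{15}$$

Fix $t\in\Omega\,\cap\,]a,b[$ at which $\dot u_1$, $\dot u_2$, $V$ and all $\nu_i$ are differentiable. Let $J$ realize the maximum at $t$, so that $\dot V(t)=\dot V_J(t)$. Put $j:=|J|$ and $\beta:=(K_0+c_j)\varepsilon$. The inequality $V_J\ge V_\emptyset$ gives
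$$\|P_Jz\|\le c_j\varepsilon.\tag{16}$$
For $i\in\mathcal I\setminus J$, one has $\|Q_Jz\|^2-\|Q_{J\cup\{i\}}z\|^2=\langle Q_Jz,\nu_i\rangle^2/\|Q_J\nu_i\|^2$. Thus $V_J\ge V_{J\cup\{i\}}$ and (13) give
$$|\langle Q_Jz,\nu_i\rangle|\ge2\beta.\tag{17}$$

We claim that every $i$-contact $(t,n)$ of $u_1$ satisfies
$$\langle Q_Jz,n\rangle\ge-|\langle Q_Jz,n-\nu_i\rangle|\ge-K\omega(\varepsilon)\|z\|.\tag{18}$$
The second inequality follows from (12). The first is clear if $\langle Q_Jz,\nu_i\rangle\ge0$, which includes the case $i\in J$. Otherwise $\langle Q_Jz,\nu_i\rangle\le-2\beta$ by (17), while $\langle Q_Jz,n\rangle\ge-\beta$ by (14) and (16). Then $\langle Q_Jz,n-\nu_i\rangle\ge\beta$, and the first inequality follows again.

Since $\|\xi_1\|\le K$, (4) and (18) give $\langle Q_Jz,\xi_1\rangle\ge-K\omega(\varepsilon)\|z\|$. By symmetry, $\langle Q_Jz,\xi_2\rangle\le K\omega(\varepsilon)\|z\|$. Moreover, $\|\dot z+\xi_1-\xi_2\|\le K\omega(\varepsilon)$ by (9) and Assumption 2. Differentiating $\|Q_Jz\|^2=\|z\|^2-\|P_Jz\|^2$ and using (13) and (16), we find
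$$\tfrac12\dot V=\langle Q_Jz,\dot z\rangle-\langle P_Jz,\dot P_Jz\rangle\le K\omega(\varepsilon)\|z\|+c_m\varepsilon\,K\ell\,\|z\|\le K\omega(\varepsilon)\sqrt V.$$
Hence $\sqrt{V(b)}\le\sqrt{V(a)}+K\omega(\varepsilon)(b-a)$, and (10) follows from (15). □

Put $\varepsilon_j:=4^{-j}$ and $b_j:=\sqrt{\varepsilon_j\,\omega(\varepsilon_j)}$. By Lemma 2.1, $\varepsilon_j\le b_j\le\omega(\varepsilon_j)$ and $b_{j+1}\le b_j/2$.

**Lemma 3.4** *Assume* (D). *For each $R>0$ there are $c>0$ and $k_0\ge2$ with the following property. Let $u_1,u_2$ be $\varepsilon_N$-solutions on $[0,\tau]$ with bound $R$, whose initial positions and initial velocities differ by at most $\varepsilon_N$. If $k_0\le k<N$ and*
$$c\sum_{j=k}^{N-1}\mu_j^{-1/2}\ge\tau,\tag{19}$$
*then $\|u_1-u_2\|\le\varepsilon_k$ and $\|\dot u_1-\dot u_2\|\le b_k$ on $[0,\tau]$.*

*Proof* Let $K,\sigma$ be given by Lemma 3.3, and put $\ell_j:=\omega(\varepsilon_j)/\varepsilon_j$, so that $b_j=\varepsilon_j\sqrt{\ell_j}$. Choose $k_0$ such that $\varepsilon_j\le\sigma$ and $\sqrt{\ell_j}\ge4K$ for $j\ge k_0$. For $k\le j\le N$, let $\tau_j$ be the largest $t\le\tau$ such that
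$$\|u_1-u_2\|\le\varepsilon_j\quad\text{and}\quad\|\dot u_1-\dot u_2\|\le b_j\quad\text{on }[0,t].$$
Then $0\le\tau_N\le\dots\le\tau_k$. Suppose that $\tau_k<\tau$. Let $k\le j<N$ and $\Delta:=\tau_j-\tau_{j+1}$. One of the two bounds is an equality at $\tau_j$. If it is the first, then $\varepsilon_j\le\varepsilon_j/4+b_j\Delta$. If it is the second, then either $\Delta>\sigma$ or, by (10),
$$b_j\le b_{j+1}+K\varepsilon_j+K\ell_j\varepsilon_j\Delta\le\tfrac34b_j+K\sqrt{\ell_j}\,b_j\Delta.$$
In all cases $\Delta\ge\min\{\sigma,1/(4K)\}\,\ell_j^{-1/2}$. Since $\ell_j\le2\mu_j$, we get $\Delta\ge c\mu_j^{-1/2}$ with $c:=\min\{\sigma,1/(4K)\}/\sqrt2$. Summing over $j$ and using (19) gives $\tau_k\ge\tau$, a contradiction. □

The passage to the limit is standard and does not use (D).

**Lemma 3.5** *Let $u_n$ be $\delta_n$-solutions with bound $R$, where $\delta_n\to0$. If $u_n\to u$ in $\mathcal C^1([0,\tau];H)$, then $u\in W^{2,\infty}([0,\tau];H)$, $\|\ddot u\|\le R$, and $u$ satisfies the inclusion in $(\mathcal S)$.*

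*Proof* The function $\dot u$ is $R$-Lipschitz. The functions $\gamma_n:=-\ddot u_n-F(\cdot,u_n,\dot u_n)$ are uniformly bounded and converge weakly in $L^2$ to $\gamma:=-\ddot u-F(\cdot,u,\dot u)$. Put $D(t):=C(t,u(t))\cap(R+1)\mathbb B$. By (1) and (9), $\dot u(t)\in D(t)$, and for each $\eta>0$ and all large $n$,
$$\sup_{y\in D(t)}\langle\gamma_n(t),y-\dot u(t)\rangle\le\eta\qquad\text{for a.e. }t.$$
The functions with this property form a closed convex subset of $L^2$, which therefore contains $\gamma$. As $\eta$ is arbitrary, $\gamma(t)\in N_{D(t)}(\dot u(t))$ a.e. This cone equals $N_{C(t,u(t))}(\dot u(t))$, because $\|\dot u(t)\|\le R$. □

*Proof of Theorem 3.1* Two solutions with the same initial data are $\varepsilon_N$-solutions for every $N$, with some common bound. By (D), for each $k$ condition (19) holds for all large $N$. Lemma 3.4 then proves assertion 1.

We now bound the iterates. If $u_j^n,u_{j+1}^n,v_j^n\in R_1\mathbb B$, then the nonexpansiveness of the projection and (1) give
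$$\|v_{j+1}^n-v_j^n\|\le h\big(\|f_j^n\|+L_{R_1}(1+\|v_j^n\|)\big).\tag{20}$$
Take $R_1:=R_0+1$. As long as the iterates stay in $R_1\mathbb B$, each step moves $u_j^n$ and $v_j^n$ by at most $Kh$. By induction, they stay in $R_1\mathbb B$ if $K\tau\le1$.

Under the hypotheses of assertion 3, either (20) holds with a constant independent of $R_1$, or $0\in C(p)$ and $\|v_{j+1}^n\|\le\|v_j^n\|+h\|f_j^n\|$. In both cases, $1+\|u_j^n\|+\|v_j^n\|$ grows at most by a factor $1+Kh$ at each step, with $K$ depending only on the data. The iterates are then bounded for $\tau=T$, uniformly in $n$.

Once the iterates are bounded, (20) bounds $\ddot u^n$. Moreover,
$$u^n(t_j)-u_j^n=\tfrac h2(v_j^n-v_0),\qquad-\ddot u^n(t)-f_j^n\in N_{C(t_{j+1},u_{j+1}^n)}(v_{j+1}^n)\quad(t_j<t<t_{j+1}).$$
Thus $u^n$ is a $Kh$-solution with a bound $R$, where $K$ and $R$ depend on the initial data only through $R_0$. This fact does not use (D).

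By (D) and Lemma 3.4, $(u^n)$ is a Cauchy sequence in $\mathcal C^1([0,\tau];H)$. By Lemma 3.5, its limit is a solution with bound $R$. Applying Lemma 3.4 to two such solutions gives the uniform continuity. □

**Corollary 3.1** *(Rates) In the setting of Theorem 3.1, assertion 2 or 3, let $\mu_k=k^s$ with $1\le s\le2$. There are $K,\gamma>0$ such that the function*
$$\Theta(\delta):=\delta\exp\big(K|\log\delta|^{s/2}\big)\quad\text{if }s<2,\qquad\Theta(\delta):=\delta^\gamma\quad\text{if }s=2,$$
*has the following properties for small $h$ and $\delta$. The error of the algorithm satisfies $\|u^n-u\|_{\mathcal C^1}\le\Theta(h)$. Two solutions whose initial data differ by at most $\delta$ are at $\mathcal C^1$-distance at most $\Theta(\delta)$.*

*Proof* Choose $N$ with $4^{-N-1}<\delta\le4^{-N}$; for the algorithm, take $\delta=Kh$. Condition (19) holds with $k:=N-\lceil\tau N^{s/2}/c\rceil$ if $s<2$, and with $k:=\lfloor N\exp(-\tau/c)\rfloor$ if $s=2$. For small $\delta$ one has $k\ge k_0$. The result follows from Lemma 3.4 and the bound $\varepsilon_k\le b_k\le\sqrt2\,N4^{-k}$. □

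*Remark 2* Two of the hypotheses are needed even for affine constraints. Let $H=\mathbb R^2$, $T=1$ and $u_0=v_0=0$. Denote the first coordinate of the position by $x$ and the velocity by $(v,y)$.

(i) Assumption 1(iii) cannot be dropped. Take $C_1=\{y\ge0\}$, $C_2=\{y\ge3x-tv\}$ and $F=(0,1)$. For each $a\in[0,1/6]$, the function $u(t)=(at^3,0)$ is a solution. Indeed, both constraints are active, and $\ddot u+F=6a(t,1)+(1-6a)(0,1)$.

(ii) Assumption 2 cannot be replaced by the one-sided condition of [5, Theorem 3.3]. Take $C=\{y\ge x\}$, and let $F$ be the subdifferential of the convex function $(v,y)\mapsto\max_{0\le r\le1}(8ry-r^2v)$. This $F$ is bounded and monotone, and $u\equiv0$ is a solution. Another one is $u(t)=(t^4/12,t^5/60)$. Along it the constraint is active, the maximum is attained at $r=t$, and $\ddot u+(-t^2,8t)=(0,t^3/3+8t)$.

We now show that (D) is necessary, both for uniqueness and for existence.

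**Theorem 3.2** *(Nonuniqueness and nonexistence) Suppose that the weight does not satisfy* (D). *Let $T=1$ and $F\equiv0$. In each of the following cases there are an initial condition and a mapping $C$ which satisfies Assumption 1 with $m=1$, as well as*
$$0\in C(p),\qquad d_H\big(C(p);C(p')\big)\le2|p-p'|\qquad\text{for all }p,p',\tag{21}$$
*such that:*

1. *for $H=\mathbb R^2$, problem $(\mathcal S)$ has at least two solutions on $[0,1]$;*
2. *for $H=\ell^2$, problem $(\mathcal S)$ has no solution on $[0,\tau]$, for any $\tau\in\,]0,1]$.*

*Proof* Let $E=\mathbb R$ or $E=\ell^2$, and identify $H$ with $E\times\mathbb R$. Inequalities and positive parts in $E$ are taken coordinatewise. In this proof, $K$ depends only on the weight.

*Step 1. The moving set.* Let $B$ be the entire function defined by $B(r^2)=(\sin r/r)^2$. On $[0,+\infty[$ it is nonnegative and has a bounded derivative, and $B\ge1/2$ on $[0,1]$. For $w\in E$, put $S(w):=B(\|w\|^2)w$, so that $\|S(w)\|\le1$. For $X,w\in E$ and a unit vector $w'$, the function $r\mapsto\langle X,S(w+rw')\rangle$ extends to an entire function of exponential type at most $2$, bounded by $\|X\|$ on $\mathbb R$. Lemma 2.2(ii) and the polarization inequality give
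$$\|D_w^k\langle X,S(w)\rangle\|\le\frac{k^k}{k!}2^k\|X\|\le6^k\|X\|.$$

For $j\ge1$, let $\chi_j$ be the piecewise affine hat function which equals $1$ at $2^{-j}$ and has support $[2^{-j-1},2^{-j+1}]$. Then $\sum_j\chi_j\le1$, with equality on $]0,1/2]$. With $\lambda_j$ from Lemma 2.3, define
$$\Phi(X,v):=\sum_{j\ge1}\chi_j(\|X\|)\,\langle X,S(\lambda_jv)\rangle,\qquad\varphi(X,v):=\tfrac12\|v\|^2-\kappa\Phi(X,v),\qquad\kappa:=\frac1{72M_2}.$$
Note that $\kappa\le1/144$. Whenever $\chi_j(\|X\|)\ne0$, one has
$$\lambda_j^k\|X\|\le2M_k\qquad(k\ge1).\tag{22}$$
Hence $\|D_v^k\Phi\|\le2\cdot6^kM_k$. In particular, $\varphi(X,\cdot)$ is convex.

Each mapping $X\mapsto\chi_j(\|X\|)X$ is $5$-Lipschitz, at most two of them are nonzero on each dyadic shell, and $|\Phi(X,v)|\le\|X\|$. Therefore $\Phi(\cdot,v)$ is $10$-Lipschitz for every $v$. Differentiation gives
$$\nabla_v\varphi=\gamma(X,v)\,v-\alpha(X,v)\,X,\qquad\alpha:=\kappa\sum_j\chi_j(\|X\|)\,\lambda_jB(\lambda_j^2\|v\|^2)\ge0,\tag{23}$$
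where $\gamma:=1-2\kappa\sum_j\chi_j(\|X\|)\lambda_j^3\langle X,v\rangle B'(\lambda_j^2\|v\|^2)$. By (22), $\alpha\|X\|\le K$, and $|\gamma|\le K$ for $\|v\|\le1$.

Let $\zeta(t):=\zeta(0)+t\delta$, where $\zeta(0)\le0\le\delta$ in $E$ and $\|\delta\|\le1$. These two vectors will be chosen later. For a position $(x,x')\in E\times\mathbb R$, set
$$C\big(t,(x,x')\big):=\Big\{(v,y)\in E\times\mathbb R:\ y\ge t-1+\varphi\big((x+\zeta(t))^+,v\big)\Big\}.\tag{24}$$
The defining function $t-1+\varphi-y$ has a gradient in $(v,y)$ of norm at least $1$, and $\varphi(X,0)=0$. Together with the estimates above, this proves Assumption 1 and (21). We take $u_0=(0,0)$ and $v_0=(0,-1)$.

*Step 2. An integral equation.* Let $u=(x,x')$ be a solution on $[0,\tau]$, with $\tau\le1$. Write $\dot u=(v,y)$ and $X(t):=(x(t)+\zeta(t))^+$, and let
$$\Gamma(t):=y(t)-t+1-\varphi(X(t),v(t))\ge0.$$
Then $\Gamma(0)=0$. Almost everywhere, $\dot y=\Lambda$ and $\dot v=-\Lambda\nabla_v\varphi$, where $\Lambda\ge0$ and $\Lambda=0$ if $\Gamma>0$.

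Consider the largest initial interval on which $\|v\|\le1$. There $X$ is $2$-Lipschitz, so
$$\big|\dot\Gamma+1-\Lambda(1+\|\nabla_v\varphi\|^2)\big|\le20\kappa\le\tfrac12\quad\text{a.e.}$$
Thus $\dot\Gamma<0$ a.e. on $\{\Gamma>0\}$, which forces $\Gamma\equiv0$. It follows that $\Lambda(1+\|\nabla_v\varphi\|^2)\in[1/2,3/2]$. Since $\|\nabla_v\varphi\|\le1+12\kappa\le2$, we obtain
$$\tfrac1{10}\le\Lambda\le\tfrac32,\qquad\|\dot v\|\le\tfrac34.\tag{25}$$
In particular, this interval is all of $[0,\tau]$.

By (23), $\dot v=-c(t)v+a(t)X$, where $c:=\Lambda\gamma$ and $a:=\Lambda\alpha$ are scalar functions with $|c|\le K$, $a\ge0$ and $a\|X\|\le K$. Variation of constants gives $v\ge0$ and
$$x(t)=\int_0^tG(t,r)a(r)X(r)\,dr,\qquad G(t,r):=\int_r^t\exp\Big(-\int_r^{r'}c\Big)dr'\ge\frac{t-r}K.\tag{26}$$

Each coordinate $x_n$ vanishes as long as $\zeta_n<0$. Indeed, suppose that $x_n=0$ on $[0,t]$, with $t<\tau$ and $\zeta_n(t)<0$. Then $X_n=0$ on a slightly larger interval, and by (26) so is $x_n$. Since $x\ge0$, we conclude that
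$$X=x+\zeta^+.\tag{27}$$
The functions $\zeta^+$ and $G(\cdot,r)$ are nondecreasing. Hence $X$ is nondecreasing and
$$X(t)\ge X(t')+\int_{t'}^tG(t,r)a(r)X(r)\,dr\qquad(0\le t'\le t\le\tau).\tag{28}$$

*Step 3. A lower bound independent of $\zeta$.* We claim that there is a function $\psi:\,]0,1]\to\,]0,1]$, depending only on the weight, such that
$$X(t)\ne0\text{ for all }t\in\,]0,\tau]\quad\Longrightarrow\quad\|X(t)\|\ge\psi(t)\text{ for all }t\in\,]0,\tau].\tag{29}$$

If $v(t)\ne0$, then $v\ge0$ and (25) give $\langle v(r),v(t)\rangle/\|v(t)\|\ge(\|v(t)\|-(t-r))^+$ for $r\le t$. Integrating over $[0,t]$ and using $\|v(t)\|\le t$, we get $\|v\|^2\le2\|x\|\le2\|X\|$. So, whenever $\chi_j(\|X\|)\ne0$,
$$\lambda_j^2\|v\|^2\le4\cdot2^{-j}\lambda_j^2\le4\sqrt{M_4}\,2^{-j/2}.$$
This is at most $1$ for $j\ge j_0$, where $j_0$ depends only on the weight.

Fix $j\ge j_0$. The times at which $2^{-j-1}\le\|X\|\le2^{-j}$, if there are any, form an interval $[t',t]$. On it, $a\ge\kappa\lambda_j/20$ by (23) and (25). Then (26) and (28) give
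$$X(t)\ge\big(1+K^{-1}\lambda_j(t-t')^2\big)X(t').$$
Since $\|X(t)\|\le2\|X(t')\|$, the length of the interval is at most $K\lambda_j^{-1/2}$.

Consequently, if $X\ne0$ on $]0,\tau]$ and $\|X(t)\|\le2^{-j}$, then $t\le K\sum_{i\ge j}\lambda_i^{-1/2}$. By Lemma 2.3, the right-hand side tends to $0$ as $j\to+\infty$. So (29) holds with $\psi(t):=2^{-j}$, where $j\ge j_0$ is the first index for which this right-hand side is smaller than $t$.

*Step 4. Nonuniqueness.* Let $E=\mathbb R$ and $\zeta\equiv0$. Since $\nabla_v\varphi(0,0)=0$, one solution is given by $x\equiv0$ and $y(t)=t-1$.

For $0<\delta\le1$, consider the auxiliary problem with $\zeta(t)=t\delta$. It has a solution $u_\delta$ on $[0,1]$. This follows from [5, Theorem 3.1], or from the bounds on the algorithm obtained above, the Arzelà–Ascoli theorem and Lemma 3.5. By (27) and (29), its first coordinate satisfies $x_\delta(t)+t\delta\ge\psi(t)$.

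By (24) and (25), $u_\delta$ is a $\delta$-solution with bound $3$ of the problem with $\zeta\equiv0$. Along a sequence $\delta\to0$, it converges in $\mathcal C^1$. By Lemma 3.5 the limit is a solution, and it satisfies $x(t)\ge\psi(t)>0$ for all $t>0$. This proves assertion 1.

*Step 5. Nonexistence.* Let $E=\ell^2$, and for $n\ge1$ choose
$$t_n:=1/n,\qquad\delta_n:=2^{-n}\psi(t_n),\qquad\zeta_n(t):=\delta_n(t-t_n).$$
Suppose that a solution exists on $[0,\tau]$. For $t>0$ we have $X(t)\ge\zeta(t)^+\ne0$, so (29) applies.

Fix $n$ with $t_n<\tau$. On $[t_n,\tau]$ we have $\|X\|\ge\psi(t_n)$, so $a$ is bounded there. The Volterra operator
$$(\mathcal Vf)(t):=\int_{t_n}^tG(t,r)a(r)f(r)\,dr$$
on $\mathcal C([t_n,\tau];\mathbb R)$ therefore has a bounded nonnegative kernel, and $(I-\mathcal V)^{-1}=\sum_{i\ge0}\mathcal V^i$ preserves the order. Put $Y:=(I-\mathcal V)^{-1}1$.

Since $X_n=0$ on $[0,t_n]$, (26) and (27) give $(I-\mathcal V)X_n=\zeta_n\le\delta_n$ on $[t_n,\tau]$. Hence $X_n\le\delta_nY$. On the other hand, (28) gives $(I-\mathcal V)X_i\ge X_i(t_n)$ for every $i$. Hence $X_i\ge X_i(t_n)Y$, and so $\|X(\tau)\|\ge\psi(t_n)Y(\tau)$. Combining the two estimates,
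$$0\le X_n(\tau)\le2^{-n}\|X(\tau)\|.$$
This also holds if $t_n\ge\tau$, because then $X_n(\tau)=0$. Summing the squares gives $\|X(\tau)\|^2\le\frac13\|X(\tau)\|^2$, which contradicts $X(\tau)\ne0$. □

*Remark 3* (i) The projection onto a closed convex set containing $0$ maps each ball $R\mathbb B$ into itself. Hence (21) gives the same Lipschitz estimate for all truncations $C(p)\cap R\mathbb B$. The planar example thus satisfies Assumptions 1 and 2 of [5] and the one-sided condition (46) there, so it is a counterexample to [5, Theorem 3.3]. The example in $\ell^2$ satisfies every hypothesis of [5, Theorem 3.1] except compactness.

(ii) Step 1 is valid for every weight. For $\|X\|=2^{-j}$ one has $\nabla_v\varphi(X,0)=-\kappa\lambda_jX$, with $\lambda_j\to+\infty$. So, even for the analytic weight, Theorem 3.1 covers sets whose normals are not Lipschitz in the state. Such sets do not satisfy the smoothness hypotheses of [8, 9].

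Theorems 3.1 and 3.2 together answer the question of the introduction.

**Corollary 3.2** *For a weight $(\mu_k)$, the following are equivalent:*

1. *$\sum_k\mu_k^{-1/2}=+\infty$.*
2. *In every real Hilbert space, each problem $(\mathcal S)$ satisfying Assumptions 1, 2 has a local solution, and at most one solution on each interval $[0,\tau]$.*
3. *In $\mathbb R^2$, each such problem with $m=1$ and $F\equiv0$ has at most one solution on each interval $[0,\tau]$.*
4. *In $\ell^2$, each such problem with $m=1$ and $F\equiv0$ has a local solution.*

*For the Gevrey weight $\mu_k=k^s$, $s\ge1$, these statements hold if and only if $s\le2$.*

## 4 Conclusions

A Lipschitz dependence of a convex moving set on the state does not make a second-order sweeping process well posed, even if the boundaries are uniformly $\mathcal C^\infty$. For finitely many constraints with uniformly independent normals, and a perturbation that is Lipschitz on bounded sets, one series identifies the regular Denjoy–Carleman classes which restore well-posedness. When it diverges, the algorithm of Adly and Le converges to the unique local solution without compactness or anti-monotonicity. When it converges, both uniqueness and local existence can fail. In the Gevrey scale, the last admissible order is two.

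## References

1. Moreau, J.J.: Evolution problem associated with a moving convex set in a Hilbert space. J. Differ. Equ. **26**, 347–374 (1977)
2. Castaing, C.: Quelques problèmes d'évolution du second ordre. Sém. Anal. Convexe Montpellier, Exposé 5 (1988)
3. Castaing, C., Duc Ha, T.X., Valadier, M.: Evolution equations governed by the sweeping process. Set-Valued Anal. **1**, 109–139 (1993)
4. Bounkhel, M., Azzam, D.L.: Existence results on the second-order nonconvex sweeping processes with perturbations. Set-Valued Anal. **12**, 291–318 (2004)
5. Adly, S., Le, B.K.: Unbounded second-order state-dependent Moreau's sweeping processes in Hilbert spaces. J. Optim. Theory Appl. **169**, 407–423 (2016)
6. Adly, S., Nacry, F.: An existence result for discontinuous second-order nonconvex state-dependent sweeping processes. Appl. Math. Optim. **79**, 515–546 (2019)
7. Aissous, M., Nacry, F., Nguyen, V.A.T.: First and second order state-dependent bounded subsmooth sweeping processes. Linear Nonlinear Anal. **6** (2020)
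8. Brokate, M., Krejčí, P., Schnabel, H.: On uniqueness in evolution quasivariational inequalities. J. Convex Anal. **11**, 111–130 (2004)
9. Krejčí, P., Monteiro, G.A., Recupero, V.: Explicit and implicit non-convex sweeping processes in the space of absolutely continuous functions. arXiv:2005.10942 (2020)
10. Le, B.K.: Well-posedness and nonsmooth Lyapunov pairs for state-dependent maximal monotone differential inclusions. arXiv:1903.01815 (2019)
11. Ballard, P.: The dynamics of discrete mechanical systems with perfect unilateral constraints. Arch. Ration. Mech. Anal. **154**, 199–274 (2000)
12. Gorny, A.: Contribution à l'étude des fonctions dérivables d'une variable réelle. Acta Math. **71**, 317–358 (1939)
13. Krejčí, P.: Evolution variational inequalities and multidimensional hysteresis operators. In: Nonlinear Differential Equations, Res. Notes Math., vol. 404, pp. 47–110. Chapman & Hall/CRC, Boca Raton (1999)
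14. Dupuis, P., Ishii, H.: On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications. Stoch. Stoch. Rep. **35**, 31–62 (1991)
15. Yorke, J.A.: A continuous differential equation in Hilbert space without existence. Funkcial. Ekvac. **13**, 19–21 (1970)
16. Godunov, A.N.: Peano's theorem in an infinite-dimensional Hilbert space is false even in a weakened formulation. Math. Notes **15**, 273–279 (1974)
17. Shkarin, S.: On Osgood theorem in Banach spaces. Math. Nachr. **257**, 87–98 (2003)
18. DeVore, R.A., Lorentz, G.G.: Constructive Approximation. Springer, Berlin (1993)
19. Boas, R.P.: Entire Functions. Academic Press, New York (1954)
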